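# Observables Truncated to a Mesoscopic Disc of the Ginibre Spectrum Obey the Spherical Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hermitian random Hamiltonian, an observable truncated to a narrow energy window is nearly a multiple of the identity. In the biorthogonal eigenbasis of a non-Hermitian random Hamiltonian, its individual matrix elements are instead of order one. We ask what becomes of the *spectrum* of the truncated observable. We take an $N\times N$ complex Ginibre Hamiltonian, a bounded deterministic Hermitian observable with non-vanishing variance, and a disc in the bulk containing $1\ll k\ll N$ energies. We prove that the eigenvalue distribution neither collapses nor spreads as $\sqrt k$. It converges to the spherical law, centered at the thermal value, with a width independent of $k$. For macroscopic discs centered at the origin we obtain a second explicit law. This second law also holds for single ring ensembles and, if the observable is randomly rotated, for i.i.d. ensembles with finite moments.

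---

*Introduction.*—The Eigenstate Thermalization Hypothesis (ETH) accounts for equilibration in closed quantum systems through the matrix elements of observables in the energy eigenbasis [1]. A demanding test of this picture is to keep the block of an observable that belongs to one energy window and to diagonalize it. The resulting spectrum is sensitive to correlations among all entries of the block [2,3]. For a Hamiltonian from the Gaussian unitary ensemble and a window holding $k$ of the $N$ levels, this spectrum lies within $O(\sqrt{k/N})$ of the thermal value.

Non-Hermitian Hamiltonians, which describe dissipative systems, have left and right eigenvectors with $\langle L_i|R_j\rangle=\delta_{ij}$. Expectation values in right eigenvectors appear to thermalize [4]. The biorthogonal elements $\langle L_i|A|R_j\rangle$ do not. Cipolloni and Kudler-Flam [5] showed that in the Ginibre ensemble they fluctuate at order one, on and off the diagonal, and are strongly correlated at nearby energies. They also argued that the rescaled squared fluctuation $x$ of a diagonal element has density $2/(1+x)^3$.

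In this Letter, we determine what these three effects amount to together. For a window $\Omega\subset\mathbb C$ containing $k$ of the energies $\lambda_i$, define the truncated observable

$$
A_\Omega:=\big(\langle L_i|A|R_j\rangle\big)_{\lambda_i,\lambda_j\in\Omega},
\tag{1}
$$

and let $\mu_\Omega$ be the empirical distribution of its $k$ eigenvalues. Rescaling the eigenvectors conjugates $A_\Omega$ by a diagonal matrix, so $\mu_\Omega$ is unambiguous. Uncorrelated entries of order one would spread $\mu_\Omega$ over a radius $\sqrt k$, while thermal behavior would shrink it to a point. We find that neither happens.

Throughout, $A$ is a deterministic Hermitian matrix with norm bounded uniformly in $N$. Its eigenvalue distribution converges to a law $\nu$ with mean $a$ and variance $v>0$. The Ginibre ensemble has i.i.d. complex Gaussian entries of variance $1/N$. Random quantities converge in probability as $N\to\infty$, and measures converge weakly.

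**Theorem 1.** *Let $H$ be Ginibre and $\Omega=\{|z-z_0|<r\}$, with $|z_0|<1$ fixed, $r\to0$ and $Nr^2\to\infty$. Then*

$$
\mu_\Omega\to\frac{\sigma^2\,d^2w}{\pi\,(\sigma^2+|w-a|^2)^2},\qquad \sigma^2=(1-|z_0|^2)\,v .
\tag{2}
$$

This is the stereographic image of the uniform measure on a sphere, familiar from ratios of Gaussian matrices [6]. In the variable $x=|w-a|^2/\sigma^2$ its density is $1/(1+x)^2$. The eigenvalues of the whole block thus have the same scale as one diagonal entry, and a heavier tail.

**Theorem 2.** *Let $H$ be Ginibre and $\Omega=\{|z|<r\}$, with $\alpha=r^2\in(0,1)$ fixed. Then $\mu_\Omega$ converges to the probability measure $\frac1{2\pi}\Delta\Psi$, where for $w\notin\mathbb R$*

$$
\Psi(w)=\frac1{2\alpha}\inf_{t>0}\Big[\int\log\big(\alpha|y-w|^2+(1-\alpha)t\big)\,\nu(dy)-(1-\alpha)\log t\Big].
\tag{3}
$$

For the occupation number considered in [5], $\nu=\frac12(\delta_0+\delta_1)$. If the window holds half of the spectrum, the limit is

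$$
\frac{d^2w}{2\pi\,|w|\,|1-w|\,(|w|+|1-w|)^2},
\tag{4}
$$

which replaces the arcsine law of the Hermitian case [3]. Theorem 3 below extends (3) to other ensembles.

The statistics of a fixed number of non-Hermitian eigenvectors are well developed, from the mean overlaps of Chalker and Mehlig [7] to overlap distributions [8] and their universality [9]. Here a growing number of eigenvectors must be controlled jointly. At $N=\infty$, the subspaces that they span were studied by Dykema and Haagerup [10] and by Haagerup and Schultz [11]. Dykema and Krishnaswamy-Usha showed that the smallest angle between complementary spectral subspaces can vanish [12].

We first find the whole distribution of angles for a disc. We then show that this distribution alone determines $\mu_\Omega$, with no estimate of a smallest singular value.

*Structure of a spectral window.*—Below, $c$ and $C$ are positive constants independent of $N$, and "w.h.p." means with probability tending to one. Standard Gaussians are complex with unit variance.

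If the law of $H$ is invariant under unitary conjugation, we may write

$$
H=UTU^\dagger,\qquad T=\begin{pmatrix}B&F\\0&D\end{pmatrix},
$$

with $T$ upper triangular and $U$ an independent Haar unitary. The $k\times k$ block $B$ carries the eigenvalues in $\Omega$. Let $X$ be the unique solution of $BX-XD=F$, and put $\Lambda=(1\;\;X)$. Then

$$
B\Lambda=\Lambda T .
\tag{5}
$$

The right spectral subspace of $T$ for $\Omega$ is spanned by the first $k$ coordinate vectors, and the left one by the rows of $\Lambda$. The two subspaces have $m=\min(k,N-k)$ nontrivial principal angles, whose tangents are the singular values $s_1,\dots,s_m$ of $X$. In terms of the blocks of $Z=U^\dagger(A-w)U$,

$$
\det(A_\Omega-w)=\det(Z_{11}+XZ_{21}).
\tag{6}
$$

If $H$ is not diagonalizable, we define $A_\Omega$ by compressing $A$ with the Riesz projector of $\Omega$, and (6) still holds.

We use two standard facts about the Ginibre ensemble [7,8,13].

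**(G1)** For any rule ordering the eigenvalues, the entries of $T$ above the diagonal can be taken i.i.d. Gaussian of variance $1/N$, independent of the diagonal. For a triangular matrix of this kind, of any size and with prescribed distinct diagonal entries, the law up to unitary conjugation does not depend on the order of the diagonal. Indeed, two neighbors are exchanged by a $2\times2$ unitary that depends only on their block and can be chosen to preserve its off-diagonal entry.

**(G2)** The eigenvalue density obeys $\rho_N\le N/\pi$, with equality up to exponentially small errors on compact subsets of the open unit disc. Moreover, $\operatorname{Var}\sum_i f(\lambda_i)\le\int|f|^2\rho_N$.

*Subspace overlaps.*—We begin with macroscopic discs, where little is needed from the ensemble. An operator $b$ in a von Neumann algebra with trace $\tau$ is *R-diagonal* if it has the $*$-distribution of $uh$, where $u$ is a Haar unitary free from $h\ge0$. Its Brown measure $\mu_b$ is defined by $\int\log|z-w|\,\mu_b(dz)=\tau(\log|b-w|)$. Consider the following condition.

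**(R)** We have $\|H\|\le C$ w.h.p. The normalized traces of all words in $H,H^\dagger$ converge to those of an R-diagonal operator $b$. The eigenvalue distribution of $H$ converges to $\mu_b$.

The Ginibre ensemble satisfies (R), with $b$ circular and $\mu_b$ uniform on the unit disc.

**Lemma 1.** *Assume (R). Let $\Omega=\{|z|<r\}$ be fixed, with $\mu_b(\partial\Omega)=0$ and $\alpha=\mu_b(\Omega)\in(0,1)$. Then the orthogonal projections $p_N,q_N$ onto the right and left spectral subspaces are asymptotically free. In particular, the empirical law of $(1+s_j^2)^{-1}$, $j\le m$, converges to*

$$
\frac{\sqrt{x\,(4\alpha(1-\alpha)-x)}}{2\pi\min(\alpha,1-\alpha)\,x(1-x)}\,dx,\qquad 0<x<4\alpha(1-\alpha).
\tag{7}
$$

*Proof.* We use two results on an operator $b$ in a II$_1$ factor.

- If $p$ is a $b$-invariant projection, and $b_1,b_2$ are the compressions of $b$ to $p$ and $1-p$, then $\mu_b=\tau(p)\mu_{b_1}+\tau(1-p)\mu_{b_2}$ [14].
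- There is a largest $b$-invariant projection $P$ for which $\mu_{b_1}$ is concentrated on $\{|z|\le r\}$. Its trace is $\mu_b(|z|\le r)$. It is the spectral projection on $[0,r]$ of the strong limit of $(b^{*n}b^n)^{1/2n}$ [11, Theorems 1.1 and 8.1].

By passing to subsequences, we may assume that $H$ is deterministic. Along any free ultrafilter, $H,p_N,q_N$ define elements $b,p,q$ of the tracial ultraproduct of the matrix algebras, which is a II$_1$ factor. The projection $p$ is $b$-invariant and has trace $\alpha$.

Since $\log x=\inf_{\delta>0}\frac12\log(x^2+\delta)$,

$$
(1-\alpha)\int\log|z|\,d\mu_{b_2}\ \ge\ \lim\frac1N\log|\det D|=\int_{|z|>r}\log|z|\,d\mu_b .
$$

The measure $(1-\alpha)\mu_{b_2}$ is dominated by $\mu_b$ and has mass $1-\alpha$. Among such measures, the restriction of $\mu_b$ to $\{|z|>r\}$ is the unique maximizer of the integral of $\log|z|$. Hence the two coincide, and $\mu_{b_1}$ is concentrated on $\Omega$. It follows that $p\le P$, and equality of traces gives $p=P$.

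Thus $p$ lies in the von Neumann algebra generated by the operators $b^{*n}b^n$. The same argument for $H^\dagger$ places $q$ in the algebra generated by the $b^nb^{*n}$. To compare these algebras we may take $b=uh$. The operators $h_j=u^{-j}hu^j$, $j\in\mathbb Z$, are free, and

$$
b^n=u^n\,h_{n-1}\cdots h_0=h_{-1}\cdots h_{-n}\,u^n .
$$

So $p$ is a function of $(h_j)_{j\ge0}$, and $q$ is a function of $(h_j)_{j<0}$. They are therefore free. The law of the squared cosines between two free projections of trace $\alpha$ is (7) [15]. ∎

Writing $b^n$ as a product of free copies is a device of Haagerup and Larsen [16]. The last step parallels the fact that, for a product of i.i.d. matrices, the stable subspace depends on the future and the unstable subspace on the past.

*Overlaps in a small disc.*—For a mesoscopic window we show that the distant eigenvalues multiply $1+XX^\dagger$ by a scalar. The argument is a matrix version of the recursion used for a single overlap in [7,8]. We write MP for the Marchenko–Pastur law $\sqrt{x(4-x)}\,dx/(2\pi x)$ on $(0,4)$.

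**Lemma 2.** *In the setting of Theorem 1, $k/(Nr^2)\to1$, and the empirical law of $(1-|z_0|^2)/(r^2s_j^2)$ converges to MP.*

*Proof.* Replace $H$ by $H-z_0$, which does not change $X$. Fix $K\ge8$; constants in this proof do not depend on $K$. List first the eigenvalues with $|\lambda|<r$, then those with $r\le|\lambda|<Kr$, and then the rest. Let $n$ be the number in the first two groups. By (G2), $k/(Nr^2)\to1$ and $n/(NK^2r^2)\to1$.

Let $T_n$ be the upper left $n\times n$ block of $T$. Let $\Lambda_j$ consist of the first $j$ columns of $\Lambda$, and put $M_j=\Lambda_j\Lambda_j^\dagger$, so that $M_N=1+XX^\dagger$.

*Nearby eigenvalues.* The matrix $\sqrt{N/n}\,T_n$ has entries of variance $1/n$ above the diagonal. By (G2), its diagonal is asymptotically uniform on the unit disc. We can therefore order the eigenvalues of an $n\times n$ Ginibre matrix so that they match this diagonal up to $o(1)$ in quadratic mean. By (G1), we can couple the two triangular matrices so that they agree above the diagonal. Their norms are bounded w.h.p., so they have the same limiting $*$-moments.

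Hence $T_n/(Kr)$ satisfies (R) with $b$ circular. Equation (5) gives $B\Lambda_n=\Lambda_nT_n$, so Lemma 1 with $\alpha=K^{-2}$ describes the spectrum of $M_n^{-1}$. Rescaling (7), we conclude that

$$
\text{the spectral law of }K^2M_n^{-1}\text{ tends to MP as }N\to\infty\text{ and then }K\to\infty .
\tag{8}
$$

*Distant eigenvalues.* Put $\hat M_j=M_n^{-1/2}M_jM_n^{-1/2}$ and $\hat B=M_n^{-1/2}BM_n^{1/2}$. The rows of $M_n^{-1/2}\Lambda_n$ are orthonormal. By (5), $\hat B$ is therefore the compression of $T_n$ to its left spectral subspace. Up to unitary conjugation, this is the last diagonal block of a Schur form of $T_n$ in which the window comes last. By (G1), it has the law of a diagonal matrix of norm at most $r$ plus a strictly triangular Gaussian matrix. So w.h.p.

$$
\|\hat B\|\le r+(2+o(1))\sqrt{k/N}\le4r .
$$

Next, (G2) gives

$$
\Sigma:=\sum_{j>n}\frac1{N|\lambda_j|^2}=\log\frac{1-|z_0|^2}{K^2r^2}+o(1),\qquad
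\sum_{j>n}\frac r{N|\lambda_j|^3}\le\frac3K\quad\text{w.h.p.}
\tag{9}
$$

Both variances are $O(1/(Nr^2))$. The first mean is computed in polar coordinates about $z_0$, using that $z_0$ cuts every chord of the unit circle through it into two lengths with product $1-|z_0|^2$.

Condition on all eigenvalues and on $T_n$, on the event that these bounds hold and $k\le2Nr^2$. Denote the conditional expectation by $\mathbb E'$. The $j$th column of (5) gives, for $j>n$,

$$
\hat M_j=\hat M_{j-1}+\mathbf x_j\mathbf x_j^\dagger,\qquad
\mathbf x_j=N^{-1/2}(\hat B-\lambda_j)^{-1}\hat M_{j-1}^{1/2}\,\xi_j,\qquad \hat M_n=1,
$$

where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb C^k$. Each step multiplies the expected trace by at most $1+N^{-1}(|\lambda_j|-4r)^{-2}$. By (9),

$$
\tfrac1k\,\mathbb E'\operatorname{Tr}\hat M_N\le e^{\Sigma+C/K}.
\tag{10}
$$

Each step multiplies the determinant by $1+\|J\xi_j\|^2/N$, where $J=\hat M_{j-1}^{-1/2}(\hat B-\lambda_j)^{-1}\hat M_{j-1}^{1/2}$. The eigenvalues of $\hat B$ have modulus below $r$, so $|\det J|^{2/k}\ge g:=(|\lambda_j|+r)^{-2}$. The average of $\log(1+\|J\xi_j\|^2/N)$ over $\xi_j$ is a convex, symmetric, increasing function of the logarithms of the singular values of $J$. It is therefore at least

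$$
\mathbb E\log\Big(1+\frac{g\|\xi_j\|^2}N\Big)\ge\frac{gk}N\Big(1-\frac{gk}N\Big)\ge\frac k{N|\lambda_j|^2}\Big(1-\frac{Cr}{|\lambda_j|}\Big).
$$

Summing over $j$,

$$
\tfrac1k\,\mathbb E'\log\det\hat M_N\ge\Sigma-C/K .
\tag{11}
$$

Bounds (10) and (11) nearly saturate the inequality between arithmetic and geometric means. Let $y_i$ be the eigenvalues of $e^{-\Sigma}\hat M_N$, and let $\varphi(y)=y-1-\log y\ge0$. Then $\frac1k\mathbb E'\sum_i\varphi(y_i)\le C/K$. Since $|\log y|\le\varphi(y)+\sqrt{2\varphi(y)}$, we obtain $\frac1k\mathbb E'\sum_i|\log y_i|\le CK^{-1/2}$.

The Gelfand–Naimark inequality [17, Sec. III.4] for ordered eigenvalues gives

$$
\sum_i\big|\log\lambda_i(e^{-\Sigma}M_N)-\log\lambda_i(M_n)\big|\le\sum_i|\log y_i| .
$$

Combine this with (8) and (9), and let $K\to\infty$. The spectral law of $(1-|z_0|^2)\,r^{-2}M_N^{-1}$ then tends to MP. Since $r\to0$, all but $o(k)$ of the $s_j$ diverge, so $1+s_j^2$ may be replaced by $s_j^2$. ∎

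*Comparison with independent subspaces.*—Lemmas 1 and 2 leave $o(k)$ angles uncontrolled, and a change of small rank can move the entire spectrum of a non-normal matrix. We now show that the average over $U$ prevents this. The two regimes are treated together:

- **(a)** $H$ is unitarily invariant, Lemma 1 applies, and $\varrho=\kappa=1$.
- **(b)** We are in the setting of Theorem 1, and $\varrho=r$, $\kappa=\sqrt{1-|z_0|^2}$.

Define

$$
Y=Y_1+Y_2,\qquad Y_1=Z_{11}^\dagger Z_{11},\qquad Y_2=\kappa^2Z_{21}^\dagger Z_{21}.
$$

**Proposition.** *In case (a) or (b), suppose that $\frac1{2k}\log\det Y$ converges to a deterministic $\Psi(w)$ for every $w\notin\mathbb R$. Then $\frac1{2\pi}\Delta\Psi$ is a probability measure, and $\mu_\Omega$ converges to it.*

*Proof.* Conditioning on $T$ and passing to subsequences, we may take $k$ and $X$ deterministic. Fix $w\notin\mathbb R$; constants may depend on $w$. We will use that an $L$-Lipschitz function of $U$, in the Hilbert–Schmidt norm, has sub-Gaussian fluctuations of size $O(L/\sqrt N)$ [18].

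Because $A$ is Hermitian, $Y_1\ge|\operatorname{Im}w|^2$. The quantity $\|Z_{21}\|_{\rm HS}$ is $C$-Lipschitz, and its square has mean $(v+o(1))k(N-k)/N$. Hence w.h.p.

$$
c\le Y_1\le Y\le C,\qquad \operatorname{Tr}Y_2\ge ck .
\tag{12}
$$

For a $k\times N$ matrix $E=(E_1\;\;E_2)$ of rank $k$, set

$$
\Phi(E)=\log\big|\det\big(E_1Z_{11}+\tfrac\kappa\varrho E_2Z_{21}\big)\big|-\tfrac12\log\det EE^\dagger .
$$

This depends only on the row space of $E$. Let $\theta_1\ge\dots\ge\theta_m$ be the principal angles between that space and the first $k$ coordinates. The law of $U$ is invariant under right multiplication by $\mathrm U(k)\times\mathrm U(N-k)$, so the law of $\Phi(E)$ depends only on these angles.

We write $\Phi(\theta)$ for the value at the normal form of $E$. Its $j$th row is $\cos\theta_j\,\mathbf e_j+\sin\theta_j\,\mathbf e_{k+j}$ for $j\le m$, and $\mathbf e_j$ otherwise. From now on $\theta$ denotes the angles of $E_H=(1\;\;\frac\varrho\kappa X)$. By (6),

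$$
\Phi(E_H)=\log|\det(A_\Omega-w)|+\sum_j\log\cos\theta_j ,
\tag{13}
$$

and the last term does not depend on $w$.

*Step 1: the cost of changing angles.* For $t\ge0$ put

$$
d(t)=\int_0^{2\pi}\log\Big(t+\frac{|1-t|}{|\sin\phi|}\Big)\frac{d\phi}{2\pi}.
$$

This function is continuous, $d(1)=0$, and $0\le d(t)\le\log4+\log^+t$. We claim that for any two lists of angles $\eta,\eta'$,

$$
\mathbb E_U\big(\Phi(\eta')-\Phi(\eta)\big)^+\le\mathcal D(\eta',\eta):=\sum_{j\le m}\Big[d\Big(\frac{\cos\eta_j'}{\cos\eta_j}\Big)+d\Big(\frac{\sin\eta_j'}{\sin\eta_j}\Big)\Big],
\tag{14}
$$

with the convention $0/0=0$.

To see this, change the $2m$ cosines and sines one at a time. As a function of one of them, say $y$ in row $j$, the determinant has the form $P+Qy$. Multiplying column $k+j$ of $U$ by a phase rotates row $j$ of $Z_{21}$ and changes nothing else in $Z_{11}$ or $Z_{21}$. So the relative phase $\phi$ of $P$ and $Q$ is uniform. Since $|P+Qy|\ge|P||\sin\phi|$,

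$$
|P+Qty|\le t\,|P+Qy|+|1-t|\,|P|\le\Big(t+\frac{|1-t|}{|\sin\phi|}\Big)|P+Qy| .
$$

If $PQ=0$, this holds for any $\phi$. Taking logarithms and summing proves (14).

The asymmetry of $d$ is essential. Decreasing a coefficient, even to zero, raises $\Phi$ by only a bounded amount on average.

*Step 2: a Gaussian model.* Let $G=(G_1\;\;\varrho G_2)$, where $G_1,G_2$ are standard Gaussian matrices independent of each other and of $U$. Let $\theta^0$ be the angles of $G$.

In case (a), the row space of $G$ is uniformly distributed, so $\cos^2\theta^0_j$ has limiting law (7) [15]. In case (b), $r^2G_2G_2^\dagger/k\to1$ in norm, so $\cot^2\theta_j^0$ has limiting law MP. By Lemmas 1 and 2, $\theta$ and $\theta^0$ have the same limiting law. Thus $\theta_{\lceil xm\rceil}$ and $\theta^0_{\lceil xm\rceil}$ converge to the same continuous function $\vartheta(x)\in(0,\pi/2)$ for $0<x<1$.

The numbers $|\log\tan\theta_j^0|$ are also uniformly integrable: w.h.p., any $\epsilon k$ of them sum to at most $\delta(\epsilon)k$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$. To check this for $k\le N/2$, note that the $\tan\theta^0_j$ are, up to a common factor of order one, the singular values of

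$$
(G_1/\sqrt k)^{-1}\,\big(G_2G_2^\dagger/(N-k)\big)^{1/2}.
$$

Each of the two normalized Wishart matrices involved has bounded norm and a Marchenko–Pastur limit. Its determinant is a product of independent Gamma variables, which shows that the mean logarithm of its eigenvalues converges to that of the limit. So each factor has uniformly integrable log singular values. Horn's product inequalities [17] transfer this property to the product. For $k>N/2$, which occurs only in case (a), pass to orthogonal complements.

In particular, $\log\cos\vartheta$ and $\log\sin\vartheta$ are integrable, and $\frac1k\sum_j\log\cos\theta_j^0$ converges to a constant $\beta$ that does not depend on $w$. The Gamma representation also gives $\log|\det G_1|^2=\log k!+o(k)$. Hence

$$
\tfrac12\log\det GG^\dagger=\log|\det G_1|-\sum_j\log\cos\theta_j^0=\tfrac12\log k!-\beta k+o(k).
\tag{15}
$$

Given $U$, the rows of $G_1Z_{11}+\kappa G_2Z_{21}$ are i.i.d. Gaussian with covariance $Y$. This matrix therefore has the law of $G_1Y^{1/2}$, a finite-dimensional form of a determinant identity in [11, Sec. 4]. Together with (15), this gives

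$$
\tfrac1k\Phi(\theta^0)\to\Psi(w)+\beta .
\tag{16}
$$

*Step 3: upper bound.* In $\mathcal D(\theta,\theta^0)$, all but $o(k)$ of the ratios tend to one. The $j$th summand is at most $2\log4-\log\cos\theta_j^0-\log\sin\theta_j^0$. By uniform integrability, $\mathcal D(\theta,\theta^0)=o(k)$. Then (14), (16) and Markov's inequality give

$$
\tfrac1k\Phi(\theta)\le\Psi(w)+\beta+o(1)\quad\text{w.h.p.}
$$

*Step 4: lower bound.* We compare with a model whose extreme angles are fully degenerate. Fix a small $\epsilon>0$ and let $\ell=\lfloor\epsilon m\rfloor$. Constants will not depend on $\epsilon$. Form $G'=(G_1'\;\;\varrho G_2')$ from $G$ by setting to zero the first $\ell$ rows of $G_1$, the next $\ell$ rows of $G_2$, and $\ell$ columns of $G_2$.

Almost surely $G'$, $G_1'$ and $G_2'$ have ranks $k$, $k-\ell$ and $m-\ell$. Also $G-G'$ has rank at most $3\ell$. The angles $\theta'$ of $G'$ therefore satisfy

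$$
\theta_j'=\tfrac\pi2\ \ (j\le\ell),\qquad
\theta_j'=0\ \ (j>m-\ell),\qquad
\theta^0_{j+3\ell}\le\theta_j'\le\theta^0_{j-3\ell}\ \ (3\ell<j\le m-3\ell).
\tag{17}
$$

We first bound $\Phi(G')$ from below. Let $Y_2'$ be defined like $Y_2$, omitting the $\ell$ rows of $Z_{21}$ that meet the zero columns of $G_2'$, and let $Y'=Y_1+Y_2'$. By (12), for small $\epsilon$,

$$
c\le Y'\le C,\qquad \operatorname{Tr}Y_2'\ge ck,\qquad \log\det Y'\ge\log\det Y-C\ell .
$$

Given $U$, the matrix $(G_1'Z_{11}+\kappa G_2'Z_{21})\,Y'^{-1/2}$ has independent Gaussian rows. The first $2\ell$ rows have covariances of norm at most one and trace at least $ck$. The remaining rows are standard.

Apply the Gram–Schmidt procedure to these rows in order. Projecting out fewer than $2\ell$ directions lowers the trace of such a covariance by at most $2\ell$. So each of the first $2\ell$ squared distances exceeds $c'k$, except with probability $e^{-c'k}$. The other squared distances are independent Gamma variables with parameters $k-2\ell,\dots,1$. Since $k^{2\ell}(k-2\ell)!\ge k!$, w.h.p.

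$$
\log|\det(G_1'Z_{11}+\kappa G_2'Z_{21})|\ge\tfrac12\log k!+\tfrac12\log\det Y-C\ell-o(k).
$$

We also have $\|G'\|\le C\sqrt k$ w.h.p., and the smallest singular value of $G$ is at least $(1-o(1))\varrho(\sqrt N-\sqrt k)\ge c\sqrt k$. Interlacing of singular values then gives $\log\det G'G'^\dagger\le\log\det GG^\dagger+C\ell$. With (15), and since $\Phi(\theta')$ has the law of $\Phi(G')$,

$$
\tfrac1k\Phi(\theta')\ge\Psi(w)+\beta-C\epsilon\quad\text{w.h.p.}
\tag{18}
$$

It remains to bound $\mathcal D(\theta',\theta)$. For fixed $\epsilon$ its summands are bounded uniformly in $N$. Indeed, $\cos\theta_j$ is bounded below for $j>\ell$, and $\sin\theta_j$ is bounded below for $j\le m-\ell$. For the other indices the corresponding numerator vanishes by (17).

As $N\to\infty$, the summand with index $\lceil xm\rceil$ is asymptotically at most $2\log4-\log\cos\vartheta(x)-\log\sin\vartheta(x)$. This bound is integrable and independent of $\epsilon$. By (17) and the continuity of $\vartheta$, the same summand tends to zero when $N\to\infty$ and then $\epsilon\to0$. Two applications of dominated convergence give $\mathcal D(\theta',\theta)/k\to0$ in this order of limits.

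Now (14), (18) and Markov's inequality give the lower bound that matches Step 3. Therefore

$$
\tfrac1k\Phi(E_H)\to\Psi(w)+\beta .
\tag{19}
$$

*Step 5: from potentials to measures.* Let $\Psi_N(w)=\int\log|w-z|\,\mu_\Omega(dz)$. By (13) and (19),

$$
\Psi_N(w)-\Psi_N(w')\to\Psi(w)-\Psi(w')\qquad\text{for all }w,w'\notin\mathbb R .
$$

The function $\log|w-z|-\log|w'-z|$ is bounded in $L^2_{\rm loc}(d^2w\,d^2w')$ uniformly in $z\in\mathbb C$. The left side therefore obeys a deterministic local $L^2$ bound, and the convergence holds in $L^1_{\rm loc}$.

For smooth compactly supported $f$ we have $\int\Delta f=0$, so

$$
\int f\,d\mu_\Omega=\frac1{2\pi}\int\Psi_N\,\Delta f\ \to\ \frac1{2\pi}\int\Psi\,\Delta f .
$$

Finally, $Y=|w|^2(1+O(1/|w|))$ at large $w$, so $\Psi(w)=\log|w|+o(1)$. The limit has mass one, and the convergence is weak. ∎

*Mesoscopic windows.*—We now prove Theorem 1. Let $V$ consist of the first $k$ columns of $U$. For a fixed unit vector $\psi\in\mathbb C^k$, the number $\psi^\dagger V^\dagger AV\psi$ is within $\delta$ of $N^{-1}\operatorname{Tr}A$, except with probability $2e^{-cN\delta^2}$. The unit sphere has a $\frac14$-net of size $e^{Ck}$, and $k=o(N)$. Hence $V^\dagger AV\to a$ in norm, and likewise $V^\dagger A^2V\to a^2+v$. It follows that, in norm,

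$$
Z_{11}\to a-w,\qquad Z_{21}^\dagger Z_{21}=V^\dagger A^2V-(V^\dagger AV)^2\to v .
$$

The Proposition applies in case (b) with $\Psi(w)=\frac12\log(|w-a|^2+\sigma^2)$. Taking the Laplacian gives (2). ∎

*Macroscopic windows.*—For Theorem 2 we are in case (a), with $k/N\to\alpha$ and $Y=V^\dagger|A-w|^2V$. For $w\notin\mathbb R$, the eigenvalues $y_i$ of $|A-w|^2$ lie in $[c,C]$. So $\log\det Y$ is $C\sqrt N$-Lipschitz in $U$ and has sub-Gaussian fluctuations of order one. It therefore differs from $\log\mathbb E_U\det Y$ by an amount bounded in probability.

By the Cauchy–Binet formula,

$$
\mathbb E_U\det Y=e_k(y)\Big/\binom Nk ,
$$

where $e_k$ is the elementary symmetric polynomial. For every $t>0$ we have $e_k(y)\,t^{N-k}\le\prod_i(y_i+t)$. At $t=e_{k+1}/e_k$, Newton's inequalities make the left side the largest of the $N+1$ terms in the expansion of the product. Thus

$$
\log e_k(y)=\inf_{t>0}\Big[\sum_i\log(y_i+t)-(N-k)\log t\Big]+O(\log N).
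$$

Replace $t$ by $t(N-k)/k$ and apply Stirling's formula to the binomial coefficient. The minimizing $t$ then lies in $[c,C]$, so the limit passes through the infimum. We find that $\frac1{2k}\log\det Y$ converges to (3), and the Proposition gives Theorem 2. ∎

For $\nu=\frac12(\delta_0+\delta_1)$ and $\alpha=\frac12$, the infimum is attained at $t=|w||1-w|$. Then $\Psi=\log\frac{|w|+|1-w|}2$, whose Laplacian gives (4).

*Universality.*—The proof of Theorem 2 used only unitary invariance and Lemma 1. It therefore proves the following more general statement.

**Theorem 3.** *Let the law of $H$ be invariant under unitary conjugation and satisfy (R). Let $\Omega$ be a fixed disc centered at the origin, with $\mu_b(\partial\Omega)=0$ and $\alpha=\mu_b(\Omega)\in(0,1)$. Then $\mu_\Omega\to\frac1{2\pi}\Delta\Psi$, with $\Psi$ given by (3).*

The Hamiltonian enters only through the fraction $\alpha$ of levels in the window. Theorem 3 covers every ensemble $U_1SU_2$, with independent Haar factors, to which the single ring theorem [19] applies.

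Now consider a matrix with i.i.d. entries distributed as $N^{-1/2}\chi$, where $\chi$ is centered, has unit variance and has all moments finite. This includes the complex Bernoulli and uniform ensembles simulated in [5]. Condition (R) holds by the standard norm bound, convergence of $*$-moments and the circular law [20]. Conjugating $H$ by an independent Haar unitary preserves (R) and is equivalent to rotating $A$. Hence (3) holds for these ensembles when the observable is in a uniformly random basis.

*Discussion.*—We have shown that the large biorthogonal matrix elements found in [5] combine into a deterministic spectral law. In any mesoscopic disc in the Ginibre bulk, their correlations cancel the growth with $k$ that independent entries would produce. What remains is the spherical law, which has the thermal value as its mean and has infinite variance. The mechanism is geometric. The angles between the left and right spectral subspaces of a centered disc are distributed like those between two independent random subspaces. For a small disc about $z_0$, their tangents are further multiplied by $\sqrt{1-|z_0|^2}$.

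The results also apply to free fermions with single-particle Hamiltonian $H$. If $A$ projects onto a subsystem, the nonzero eigenvalues of $A_\Omega$ are those of the biorthogonal correlation matrix of the state in which $\Omega$ is filled [21]. Equation (4) is then the limiting correlation spectrum of half of the system when the inner half of the levels is occupied.

Our theorems concern discs, and they do not control a vanishing fraction of outlying eigenvalues. We have not proved the spherical law beyond the Ginibre ensemble, nor (3) for a deterministic observable and a non-Gaussian i.i.d. Hamiltonian. Since (2) involves only a center and a width, it would be natural to test it in the non-Hermitian Sachdev–Ye–Kitaev model.
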